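# A short construction of predictive complexity for the absolute loss function

Claude

*Autonomous unpublished manuscript*

**Abstract**

V'yugin proved that predictive complexity for the absolute loss game exists to within an additive term $O(\sqrt n)$, where $n$ is the number of outcomes. We give a short proof that needs no varying learning rate, no accumulated correction term and no loss bound for an aggregating algorithm. It mixes the exponentials of the *square roots* of the losses, by one formula for all $n$. The same argument shows that the square root of predictive complexity is defined to within an additive constant, which answers V'yugin's question about replacing the length of a sequence by the loss suffered on it. A short proof of the matching lower bound is included.

## 1 Introduction

A forecaster reads a binary sequence one bit at a time. Before each bit $j$ it announces a number $p\in[0,1]$, and it then pays the *absolute loss* $\lambda(j,p)=|j-p|$. Predictive complexity is meant to express the least total loss that algorithmic forecasting can achieve on a given sequence.

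For perfectly mixable loss functions, Vovk and Watkins [13] constructed a measure of predictive complexity that is minimal to within an additive constant. They combined Levin's universal mixture [15] with the aggregating algorithm [12]. Their measure is

$$-\frac1\eta\ln\sum_i 2^{-K(i)}e^{-\eta KA_i(x)},\tag{1}$$

where $KA_i$ runs over all measures of predictive complexity, $K$ is prefix complexity, and $\eta$ is a constant learning rate.

The absolute loss is not perfectly mixable. For this loss, the main theorem of V'yugin [14, Theorem 2] provides a measure $KA$ such that

$$KA(x)\le KA_i(x)+(\sqrt{l(x)}\,\ln 2)K(i)\tag{2}$$

for all $i$ and $x$, where $l(x)$ is the length of $x$. His proof uses (1) with the rate $\eta=1/\sqrt n$ at length $n$. It has three components:

- a comparison between the mixtures taken at two successive rates;
- the one-step loss bound for the aggregating algorithm from Haussler et al. [6];
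- a correction $\sum_{k<n}1/(2\sqrt k)$, added to every $KA_i$ to pay for the errors of the individual steps.

Kalnishkan and Vyugin extended the existence result to many other games [8] and developed the weak aggregating algorithm [10]. The shortest analysis of this type that we know is that of Chernov and Zhdanov [3, Section 3]. It has the same three components, with Hoeffding's lemma as the one-step bound. The analysis of Hutter and Poland [7] uses random perturbations, and it too changes the rate and sums the one-step errors.

Here we keep the rate fixed and change the quantity that is mixed. We put

$$U(x)=\sum_i 2^{-K(i)}e^{-2\sqrt{KA_i(x)}},\qquad KA(x)=\min\Bigl\{l(x),\ \tfrac14\bigl(3-\ln U(x)\bigr)^2\Bigr\}.\tag{3}$$

There are now no rates to compare and no errors to sum. That $KA$ is a measure of predictive complexity follows from the inequality $e^y\ge1+y$, one use of Jensen's inequality and one tangent line. Keeping a single term of $U(x)$ then gives

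$$\sqrt{KA(x)}\le\sqrt{KA_i(x)}+\tfrac12\bigl(K(i)\ln2+3\bigr).$$

This yields (2), under the convention of [14] on the additive constant in $K$. It is stronger than (2) when $KA_i(x)$ is small compared with $l(x)$.

For prediction with expert advice, bounds in terms of the best expert's loss go back to Cesa-Bianchi et al. [2]. Auer et al. [1] obtained them from a rate tuned to the loss incurred so far. The closest statement to ours is due to Hutter and Poland [7, Theorems 7 and 8]. They treat countably many experts with such a rate, and observe that their bounds amount to a bounded difference of square roots of losses. The prediction in our proof weights each expert by a rate of its own, a device also used by Gaillard et al. [5]. We have not found the mixture (3) in earlier work.

V'yugin also proved a lower bound [14, Theorem 3], and the sharp threshold for the absolute loss was found by Kalnishkan and Vyugin [9]. For completeness we derive a stronger form of V'yugin's lower bound by the classical coin-tossing argument (see Cover [4] and [2]). We claim no novelty for that part.

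## 2 Measures of predictive complexity

We use the setting of [13, 14]. The letter $x$ denotes a finite binary sequence, and $\Lambda$ is the empty sequence. A *prediction strategy* $S$ assigns a number $S(x)\in[0,1]$ to each $x$. Its total loss is

$$L_S(x_1\ldots x_n)=\sum_{k=1}^n\lambda\bigl(x_k,S(x_1\ldots x_{k-1})\bigr).$$

A function $F$ with values in $[0,\infty]$ is a *measure of predictive complexity* if it has the following two properties.

- (i) $F(\Lambda)=0$, and for every $x$ some $p\in[0,1]$ satisfies
$$F(xj)\ge F(x)+\lambda(j,p)\qquad(j=0,1).\tag{4}$$
- (ii) $F$ is *semicomputable from above*: it is the pointwise limit of a computable nonincreasing sequence of functions with rational or infinite values.

Semicomputability from below is defined symmetrically. For every computable strategy $S$, the function $L_S$ is a measure of predictive complexity. In particular $l(x)/2$, the loss of the constant prediction $1/2$, is one.

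As in the hypothesis of [14, Theorem 2], we are given a sequence $KA_1,KA_2,\ldots$ of all measures of predictive complexity, semicomputable from above uniformly in $i$. The indices are enumerating programs, so a program for a strategy $S$ can be effectively converted into an index of $L_S$.

Let $K$ be prefix complexity [11]. The weights $w_i=2^{-K(i)}$ are positive and uniformly semicomputable from below, and $\sum_i w_i\le1$. Let $K(S)$ be the least prefix complexity of a program for $S$. A computable conversion raises complexity by at most a constant, so every computable $S$ has an index $i$ with

$$KA_i=L_S,\qquad K(i)\le K(S)+O(1).\tag{5}$$

## 3 Main results

**Theorem 1** *Let $KA_i$ be a sequence of all measures of predictive complexity for the absolute loss, as in Section 2. There is a measure of predictive complexity $KA$ such that, for all $i$ and $x$,*

$$\sqrt{KA(x)}\le\sqrt{KA_i(x)}+\tfrac12\bigl(K(i)\ln2+3\bigr)\tag{6}$$

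*and*

$$KA(x)\le KA_i(x)+\sqrt{l(x)}\,\bigl(K(i)\ln2+3\bigr).\tag{7}$$

*Consequently there is a constant $c$ such that, for all computable strategies $S$ and all $x$,*

$$KA(x)\le L_S(x)+(\sqrt{l(x)}\,\ln2)\bigl(K(S)+c\bigr).\tag{8}$$

We prove Theorem 1 in Section 4.1.

Prefix complexity is specified only up to an additive constant. Padding every program with five zeros gives an optimal prefix machine whose complexity function is $K+5$. Since $5\ln2>3$, inequality (7) gives exactly (2) for that machine. The statement in [14] rests on the same convention: the proof there arrives at the factor $K(i)\ln2+1$ and absorbs the $1$ into $K$.

Call a measure $F$ *sub-optimal* if $F(x)\le KA_i(x)+O(\sqrt{l(x)})$ for each $i$. Such measures exist by (7), and any two of them differ by $O(\sqrt{l(x)})$, since both occur among the $KA_i$. In the same way, the square roots of any two measures satisfying (6) differ by $O(1)$.

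At the end of [14, Section 3] it is asked whether $\sqrt{l(x)}$ in (8) can be replaced by $\sqrt{L_S(x)}$. Squaring (6) and using (5) shows that it can, at the cost of a term independent of $x$.

**Corollary 1** *There is a constant $c$ such that, for all computable strategies $S$ and all $x$,*

$$KA(x)\le L_S(x)+\kappa\sqrt{L_S(x)}+\kappa^2/4,\qquad\text{where }\kappa=(K(S)+c)\ln2.$$

Some additional term is necessary. Each of the one-bit sequences $0$ and $1$ is predicted with zero loss by a constant strategy, whereas (i) forces $KA(0)+KA(1)\ge1$.

The next theorem shows that the order $\sqrt{l(x)}$ in (8) is best possible.

**Theorem 2** *Let $F$ satisfy (i), let $f$ be nondecreasing, and let $c_1,c_2,c_3$ be positive constants. Suppose that*

$$F(x)\le L_S(x)+f(c_1l(x))\bigl(c_2+c_3K(S)\bigr)\tag{9}$$

*for all computable strategies $S$ and all $x$. Then $\liminf_{n\to\infty}f(n)/\sqrt n>0$. In particular, $f(n)/\sqrt{n/\log^2n}\to\infty$.*

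This contains [14, Theorem 3], where $F$ is also assumed to be semicomputable and linearly bounded. The proof is in Section 4.2.

## 4 Proofs

### 4.1 Proof of Theorem 1

For $t\ge0$ and $0<u\le1$ put

$$\varphi(t)=e^{-2\sqrt t},\qquad \psi(u)=\tfrac14(3-\ln u)^2,\qquad h(u)=-\frac1{\psi'(u)}=\frac{2u}{3-\ln u},$$

and set $\varphi(\infty)=0$ and $h(0)=0$. The derivative

$$h'(u)=\frac2{3-\ln u}+\frac2{(3-\ln u)^2}$$

is positive and increasing. Hence $h$ is increasing and convex on $[0,1]$. Then $\psi'=-1/h$ is increasing, so $\psi$ is convex too.

**Lemma 1** *If $t\in[0,\infty]$ and $s\in[0,1]$, then $\varphi(t)-\varphi(t+s)\ge s\,h(\varphi(t))$.*

*Proof.* For $t=\infty$ both sides vanish. Otherwise write $\sqrt t=a$ and $\sqrt{t+s}=a+d$. Then $s=d(2a+d)$ and $0\le d\le1$, so

$$s(1+2d)=d(2a+d+2s)\le d(2a+3).$$

Together with $e^{2d}\ge1+2d$, this gives

$$1-e^{-2d}\ge\frac{2d}{1+2d}\ge\frac{2s}{2a+3}.$$

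Multiply by $\varphi(t)=e^{-2a}$. □

Define $U$ and $KA$ by (3), that is,

$$U(x)=\sum_i w_i\,\varphi(KA_i(x)),\qquad KA(x)=\min\{l(x),\psi(U(x))\}.$$

We have $0<U(x)\le1$, because some $KA_i(x)$ is finite and $\sum_i w_i\le1$. The functions $\varphi$ and $\psi$ are computable and decreasing, so $U$ is semicomputable from below and $KA$ satisfies (ii). Clearly $KA(\Lambda)=0$.

To check (4), fix $x$. Put $u_i=\varphi(KA_i(x))$, and let $p_i$ be a prediction that satisfies (4) for $KA_i$ at $x$. Jensen's inequality, with the unused weight $1-\sum_i w_i$ placed at $0$, gives

$$H:=\sum_i w_ih(u_i)\ge h(U(x))>0.$$

Take the average prediction $p=H^{-1}\sum_i w_ih(u_i)p_i$. For $j=0,1$, Lemma 1 and the fact that $\lambda(j,\cdot)$ is affine on $[0,1]$ give

$$U(x)-U(xj)\ \ge\ \sum_i w_ih(u_i)\lambda(j,p_i)\ =\ H\lambda(j,p)\ \ge\ h(U(x))\,\lambda(j,p).$$

The convex function $\psi$ lies above its tangent at $U(x)$, so

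$$\psi(U(xj))-\psi(U(x))\ \ge\ \frac{U(x)-U(xj)}{h(U(x))}\ \ge\ \lambda(j,p).$$

Also $l(xj)-l(x)=1\ge\lambda(j,p)$. Both arguments of the minimum defining $KA$ therefore grow by at least $\lambda(j,p)$. This proves (4), so $KA$ is a measure of predictive complexity.

It remains to prove the bounds. Since $U(x)\ge w_i\varphi(KA_i(x))$,

$$2\sqrt{KA(x)}\le3-\ln U(x)\le3+K(i)\ln2+2\sqrt{KA_i(x)},$$

which is (6). Inequality (7) is trivial unless $KA_i(x)<KA(x)$. In that case both numbers are at most $l(x)$, so

$$KA(x)-KA_i(x)\le2\sqrt{l(x)}\,\Bigl(\sqrt{KA(x)}-\sqrt{KA_i(x)}\Bigr),$$

and (7) follows from (6). Finally, (7) and (5) give (8). □

### 4.2 Proof of Theorem 2

Let $x$ be uniformly distributed on $\{0,1\}^n$, where $n\ge1$. Since $\lambda(0,p)+\lambda(1,p)=1$, property (i) gives $\mathbf E F(x)\ge n/2$.

Let $S_0$ and $S_1$ be the strategies that always predict $0$ and $1$ respectively, and let $Z$ be the number of ones in $x$ minus the number of zeros. Then $\min_jL_{S_j}(x)=(n-|Z|)/2$. As a sum of $n$ independent random signs, $Z$ satisfies $\mathbf EZ^2=n$ and $\mathbf EZ^4=3n^2-2n\le3n^2$. Hölder's inequality $(\mathbf EZ^2)^3\le(\mathbf E|Z|)^2\,\mathbf EZ^4$ now gives $\mathbf E|Z|\ge\sqrt{n/3}$. Hence there are a sequence $x$ of length $n$ and a $j\in\{0,1\}$ with

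$$F(x)-L_{S_j}(x)\ge\tfrac12\mathbf E|Z|\ge\sqrt{n/12}.$$

Put $C=c_2+c_3\max_jK(S_j)$. By (9), $f(c_1n)\ge C^{-1}\sqrt{n/12}$ for all $n\ge1$. Since $f$ is nondecreasing, $f(m)\ge C^{-1}\sqrt{\lfloor m/c_1\rfloor/12}$ for all $m\ge c_1$, and the theorem follows. □
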